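\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\yes}{$\checkmark$}
\newcommand{\no}{$-$}
\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Fitting Noise Makes Global Least Squares over\\ Quantized Neural Networks Locally Adaptive}
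\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network that is large enough for the hard part of a regression problem can overfit the easy part. One remedy is to train a separate network near each query point. We show that a single global least squares fit suffices if the network is also made to fit noise. We give a ReLU network with finite-precision weights many extra outputs, label them with independent Gaussian noise, and take an exact minimizer of the total squared error under a large random size budget, with no penalty. The real output then satisfies an oracle inequality on every region that a network can describe, up to the mass of a boundary layer. The bound involves the best network for that region and the size of the region's description, and nothing about the regression function elsewhere. We assume a bounded regression function and Gaussian errors with a known variance bound. The inequality holds at the design points for any fixed design, and out of sample for any random design that is comparable to a distribution we can sample. In the second case the risk at almost every point is, up to logarithmic factors, of order at most $n^{-2\alpha/(2\alpha+d^*)}$, where $\alpha>0$ is the local smoothness and $d^*\ge1$ the local dimension. It is of order at most $n^{-2\beta/(2\beta+t)}$, in the same sense, where the regression function is locally a composition of $\beta$-smooth functions of $t$ variables, $\beta\ge1$. Tuning cannot replace the noise: in an example of growing dimension, least squares without it misses the inequality by a polynomial factor for every size budget and every size penalty. We make no claim about computing the minimizer.

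\medskip
\noindent\textbf{Keywords:} Deep neural networks; exchangeability; least squares; local adaptivity; oracle inequality; random labels.
\end{abstract}

\section{Introduction}

Suppose that we observe
\[
Y_i=f_0(X_i)+\varepsilon_i,
\]
where the covariates $X_i$ lie in $[0,1]^d$ and $f_0:[0,1]^d\to[-1,1]$ is an unknown measurable function. The errors $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables, independent of the covariates, and a bound $\bar\sigma\ge\sigma$ is known. Least squares over deep networks has nearly minimax integrated risk on many classes of functions \citep{bauer,sh,kohler}. An integrated bound, however, does not say where the error falls. It allows the fit to be poor where $f_0$ is constant because $f_0$ is complicated somewhere else.

\citet{bs} regard this as a defect of global training, which must choose one network size for the whole domain. They train a Lipschitz-constrained network on the nearest neighbours of each query and choose the number of neighbours by Lepski's rule. For local smoothness $\alpha\le1$ and intrinsic dimension $d^*$ they obtain the pointwise rate $n^{-2\alpha/(2\alpha+d^*)}$, up to logarithmic factors. Every query needs its own training runs. Their work raises the question of whether localization is needed at all. Can one least squares fit of one network be as accurate in each region as a network designed for that region alone?

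We study this question for the following class. Write $\varrho(z)=\max\{z,0\}$.

\begin{definition}[Quantized networks]\label{def:net}
A \emph{network} is a finite directed acyclic multigraph whose input nodes carry $x_1,\ldots,x_d$ and the constant $1$. A hidden node applies $\varrho$ to a weighted sum of its in-neighbours. An output node has no outgoing edges and returns such a sum truncated to $[-1,1]$. Empty sums are zero. Weights are non-zero dyadic rationals. The \emph{length} of a weight $a$ is the least integer $b\ge1$ with $|a|\le2^b$ and $2^ba\in\mathbb Z$. The \emph{size} $|F|$ of a network $F$ is the sum of the lengths of its weights. A \emph{scalar network} has one output. We write $\cN(s,N)$ for the networks of size at most $s$ with outputs $F_0,F_1,\ldots,F_N$.
\end{definition}

Depth and width are not restricted separately. The usual sparse ReLU networks with real weights can be rounded to networks of this kind at a small cost in size (Lemma~\ref{lem:round}).

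\subsection{A global fit that fails at every size}\label{sec:example}

We first show that the concern about global training is justified. Let $k$ be a large integer, $m=k^2$, $d=m+1$ and $\sigma=1$, and let $e_1,\ldots,e_d$ be the coordinate vectors. The design has two parts.
\begin{itemize}
\item $D_0$ consists of the origin, repeated $km$ times, and of $e_1,\ldots,e_m$, each repeated $k$ times. Here $f_0(0)=0$ and $f_0(e_j)=1$.
\item $D_1$ consists of $e_1+e_d,\ldots,e_m+e_d$, each observed once. Here $f_0=0$.
\end{itemize}
Thus $n=2k^3+k^2$. Call a scalar network $f$ \emph{efficient} if no scalar network of size at most $|f|$ has a smaller residual sum of squares. Least squares under a size budget returns an efficient network. So does least squares with any penalty that is a non-decreasing function of size.

\begin{proposition}[Failure of plain least squares]\label{prop:fail}
In this example, with probability tending to one as $k\to\infty$, every efficient network $f$ satisfies
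\[
\sum_{X_i\in D_0}(f-f_0)^2(X_i)\ge10^{-4}k^3
\qquad\text{or}\qquad
\sum_{X_i\in D_1}(f-f_0)^2(X_i)\ge10^{-4}k^2 .
\]
\end{proposition}

Fitting the two parts separately gives errors of order at most $k^2$ and $1$. A global fit cannot do this even if its size is tuned with knowledge of $f_0$. To fit $D_0$ it must read nearly all $m$ inputs. It can read each of them in more than one way at no extra cost, and least squares uses these free choices to memorize the errors on $D_1$. A size penalty cannot charge for capacity that has already been paid for.

\subsubsection{The Proposed Estimator}

We give the spare capacity a more rewarding use. We add $N\ge n$ outputs to the network, which we call \emph{decoys}, and give them labels that are pure noise, with a larger variance than the real errors. All outputs are fitted together by unpenalized least squares, under a size budget drawn uniformly from $\{N+1,\ldots,2N\}$. The decoys are then discarded.

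Whatever the network could gain by memorizing the errors in some region, it could gain more by passing the same computation to a fresh decoy. But one more decoy is worth little, because there are already $N$ of them and they are exchangeable. Hence little is memorized in any region. In the example above, the expected errors on $D_0$ and $D_1$ become $O(k^2\log k)$ and $O(\log k)$.

\subsection{Related Works}

Spatial adaptation is classical for kernel estimators \citep{lms} and is known for wavelet and tree priors \citep{rr}. For globally trained networks, the results on inhomogeneous smoothness \citep{suzuki,zw} and on compositions with low intrinsic dimension \citep{nl} concern integrated risk. Local guarantees for global least squares are scarce. \citet{sz} prove that least squares over univariate Lipschitz functions adapts to the local design density. A recent preprint obtains the optimal sup-norm rate in dimensions one and two for ReLU networks with an oscillation penalty \citep{supnorm}. \citet{ding} show that least squares ReLU networks can be minimax in $L^2$ and yet converge slowly in sup-norm.

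The closest earlier argument is that of \citet{blasiok}. They show that, for all but a few sizes, a network minimizing the population squared loss is multicalibrated, since otherwise a small attached network would improve it. We borrow both the attachment of a small network and the averaging over sizes. Their result has no sampling error. With data, the restriction of the fit to a small region may be as complex as the whole network, and Proposition~\ref{prop:fail} shows that attachment alone is then insufficient.

Competing with a different predictor on each of many groups is the subject of multi-group learning \citep{ry,th,sun}. Such guarantees can be obtained by aggregating specialist experts \citep{freund}, so the existence of \emph{some} estimator with region-wise bounds is not our claim. Those methods build a predictor out of pairs of groups and local models. Our objective mentions neither.

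Random labels have been added to training data before. \citet{wei} do so to use up spare capacity, which is also our intuition, and report improved robustness to label noise. \citet{garg} use them to certify generalization, and \citet{haghtalab} to stabilize online learners. Pseudo-variables \citep{wbs} and knockoffs \citep{bc} are synthetic competitors of a similar kind. We know of no local risk bound in these works. Our comparison of the real sample with a decoy adapts offset symmetrization \citep{lrs} and the proof of the contraction principle \citep{lt}.

\subsection{Our Contributions}

\begin{table}[h]
\centering\small
\caption{Comparison with earlier work. A local risk bound is a finite-sample or asymptotic bound for the error near a point or on a group.}
\label{tab}
\begin{tabular}{lccc}
 & a single & one global & local \\
reference & network & least squares fit & risk bound\\
\midrule
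\citet{sh}, \citet{kohler} & \yes & \yes & \no\\
\citet{blasiok} (population loss) & \yes & \yes & \no\\
\citet{sz} & \no & \yes & \yes\\
\citet{th}, \citet{sun} & \no & \no & \yes\\
\citet{bs} & \no & \no & \yes\\
\midrule
this paper & \yes & \yes & \yes\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} places the paper in this literature. The positive results below concern exact minimizers over quantized networks. The design is either fixed, in which case risk is measured at the design points, or random and comparable to a distribution that we can sample.
\begin{enumerate}
\item \emph{A local oracle inequality} (Theorem~\ref{thm:main}). On each region described by a network, the fit competes with every network, up to the mass of a boundary layer. It pays only for the sizes of the region and of the competitor. The budget $N$ may greatly exceed $n$, since only $\log N$ enters the bound.
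\item \emph{Pointwise rates} (Theorems~\ref{thm:point} and~\ref{thm:rates}). For random designs, at almost every point and up to logarithmic factors, the same fit adapts to local smoothness of any order, to local dimension $d^*\ge1$, and to local compositional structure with smoothness at least one. It needs no Lipschitz constraint and no neighbourhood size.
\item \emph{The need for the decoys} (Proposition~\ref{prop:fail}). In growing dimension, no size budget or size penalty gives plain least squares the same inequality.
\end{enumerate}
Our pointwise rates allow a null set of exceptional points, whereas those of \citet{bs} hold at a prescribed point. Neither result contains the other. The appendices contain the proofs.

\section{The Decoy Estimator}\label{sec:estimator}

Let $n\ge2$. We treat two kinds of design together.

\begin{assumption}[Design]\label{ass:design}
One of the following holds.
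\begin{itemize}
\item[(F)] The covariates $X_1,\ldots,X_n$ are fixed, $\mu$ is their empirical distribution, and $\Lambda=1$.
\item[(R)] The covariates form a Poisson process with intensity $n\mu$, where $\mu$ is a probability measure on $[0,1]^d$. We can sample from a probability measure $\mu_0$, and we know $\Lambda\ge1$ such that $\Lambda^{-1}\mu_0\le\mu\le\Lambda\mu_0$.
\end{itemize}
\end{assumption}

Case (F) applies to any design after conditioning on it. In case (R), if $\mu$ has an unknown density between $\Lambda^{-1}$ and $\Lambda$, we take $\mu_0$ uniform and need no further data. For other designs, such as those on an unknown manifold, we can take $\mu_0=\mu$ given a supply of about $nN$ unlabelled covariates. The Poisson sample size is a convenience and is removed in Section~\ref{sec:rates}.

Fix an integer $N\ge n$ and put $M=10\Lambda(\bar\sigma+1)$. Independently for $k=1,\ldots,N$, and independently of the data, generate a \emph{decoy sample} $(X_{ki},MW_{ki})_i$, where the $W_{ki}$ are independent standard normal variables. Under (F) its covariates are $X_1,\ldots,X_n$. Under (R) they form a Poisson process with intensity $\Lambda n\mu_0$. For a budget $s$, let
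\begin{equation}\label{eq:est}
\hat F^{(s)}\in\argmin_{F\in\cN(s,N)}\Big\{\sum_i\big(Y_i-F_0(X_i)\big)^2+\sum_{k=1}^N\sum_i\big(MW_{ki}-F_k(X_{ki})\big)^2\Big\},
\qquad \hat f_s=\hat F^{(s)}_0 .
\end{equation}
The class computes finitely many maps, so a minimizer exists. Ties may be broken by any measurable rule. Finally, draw $S$ uniformly from $\{N+1,\ldots,2N\}$, independently of everything else, and set
\[
\hat f=\hat f_S,\qquad R(x)=\E\{\hat f(x)-f_0(x)\}^2 .
\]
The expectation is over the data, the decoys and $S$.

Write $\nu=n\mu$ for the intensity of the real covariates and $\nu_0$ for that of a decoy. In both cases $\nu\le\nu_0\le\Lambda^2\nu$. Let $\theta$ be the power of two in $(1/(2\Lambda),1/\Lambda]$. Under (F), $\theta=1$.

\section{A Local Oracle Inequality}\label{sec:oracle}

Fix two scalar networks $g$ and $w$. The first is a competitor. The second describes a region through
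\[
A^\circ=\{x\in[0,1]^d:w(x)=1\},\qquad A=\{x\in[0,1]^d:w(x)>0\}.
\]
Since networks are continuous, there is in general a boundary layer $A\setminus A^\circ$. The estimator depends on neither $g$ nor $w$. In this section $\|h\|^2=\int_{A^\circ}h^2\,d\nu$, and $C$ denotes constants that depend only on $\Lambda$ and $\bar\sigma$.

\subsection{Counting and patching}

Apart from the freedom to delete and renumber outputs, we use two properties of the network class.

\begin{lemma}[Counting]\label{lem:count}
The networks in $\cN(3N,N+1)$ compute at most $\exp\{CN\log(Nd)\}$ different maps.
\end{lemma}

\begin{lemma}[Patching]\label{lem:patch}
There is an integer $c_0\ge1$, depending only on $\Lambda$, with the following property. Put $c=|g|+|w|+c_0$. For every $F\in\cN(s,N)$ there is $F^\sharp\in\cN(s+c,N+1)$ such that $F^\sharp_k=F_k$ for $1\le k\le N$, $|F^\sharp_{N+1}|\le\theta$, and
\[
(F^\sharp_0,F^\sharp_{N+1})=
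\begin{cases}
\big(g,\ \theta(F_0-g)/2\big)&\text{on }A^\circ,\\
(F_0,\ 0)&\text{outside }A.
\end{cases}
\]
\end{lemma}

The patch replaces the real output by $g$ on the region and sends the difference to a new decoy. Its cost does not depend on $F$.

\subsection{Basic inequality}

For a set $D$, and for the $k$th decoy, define the gains
\[
G_D(f)=\sum_{X_i\in D}\big\{2\varepsilon_i(f-f_0)(X_i)-(f-f_0)^2(X_i)\big\},\qquad
\Gamma_k(h)=\sum_i\big\{2MW_{ki}h(X_{ki})-h^2(X_{ki})\big\}.
\]
The estimator \eqref{eq:est} maximizes $H(F)+G_A(F_0)$, where
\[
H(F)=G_{A^c}(F_0)+\sum_{k=1}^N\Gamma_k(F_k)
\]
does not involve the real observations in $A$. For the analysis only, introduce one further independent decoy sample, numbered $N+1$, and put
\[
u(s)=\E\max_{F\in\cN(s,N)}H(F),\qquad
u^+(s)=\E\max_{F\in\cN(s,N+1)}\big\{H(F)+\Gamma_{N+1}(F_{N+1})\big\}.
\]
Let $\Gamma^\circ$ be the part of the sum $\Gamma_{N+1}$ that comes from points in $A^\circ$. The next lemma says that this decoy can imitate the real observations in $A^\circ$, with a margin of $\|h\|^2$ to spare.

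\begin{lemma}[Comparison with a decoy]\label{lem:compare}
Let $(a_F,h_F)$ be a finite family of real numbers $a_F$ and measurable functions $h_F$ with $|h_F|\le1$. Then
\[
\E\max_F\Big\{a_F+\sum_{X_i\in A^\circ}\big(4\varepsilon_ih_F(X_i)-2h_F^2(X_i)\big)+\|h_F\|^2\Big\}
\le\E\max_F\big\{a_F+\Gamma^\circ(\theta h_F)\big\}.
\]
\end{lemma}

The offsets $a_F$ are arbitrary. We may therefore take $a_F=H(F)$, however complicated the fit is outside $A$. Together with patching, this gives the following bound.

\begin{proposition}[Basic inequality]\label{prop:basic}
For every $s\ge c$,
\[
\E\|\hat f_s-f_0\|^2\le18\|g-f_0\|^2+8(5+\sigma^2)\,\nu(A\setminus A^\circ)+8\big\{u^+(s+c)-u(s-c)\big\}.
\]
\end{proposition}

\subsection{The value of one more decoy and of a larger budget}

The last term in Proposition~\ref{prop:basic} is the value of one extra decoy and $2c$ extra units of size. The total gain from noise is $O(N\log(Nd))$. It is shared among $N$ exchangeable decoys and spread over $N$ possible budgets, so both marginal values are small.

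\begin{lemma}[Marginal values]\label{lem:marginal}
For $s\le3N$ we have $u^+(s)-u(s)\le C\log(Nd)$. If $c\le N$, then
\[
\frac1N\sum_{s=N+1}^{2N}\big\{u(s+c)-u(s-c)\big\}\le Cc\log(Nd).
\]
\end{lemma}

\subsection{Oracle inequality}

\begin{theorem}[Local oracle inequality]\label{thm:main}
Let Assumption~\ref{ass:design} hold and let $N\ge n\ge2$. For every measurable $f_0$ with $|f_0|\le1$ and all scalar networks $g$ and $w$,
\begin{equation}\label{eq:main}
\int_{A^\circ}R\,d\mu\le18\int_{A^\circ}(g-f_0)^2\,d\mu
+C\Big\{\mu(A\setminus A^\circ)+\frac{(|g|+|w|+1)\log(Nd)}{n}\Big\},
\end{equation}
where $C$ depends only on $\Lambda$ and $\bar\sigma$.
\end{theorem}

The right-hand side has the form of the bound for a network of size $|g|$ trained on the observations in $A^\circ$ alone. Here it holds for one fit, for all regions and all competitors. The regions may overlap and need not be neighbourhoods. The choice $w\equiv1$ gives a global oracle inequality, although \eqref{eq:est} has no penalty and the budget is not tuned.

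\begin{remark}[Approximate minimizers]\label{rem:approx}
If the criterion in \eqref{eq:est} is minimized only to within a constant $\Delta$, the same proof gives \eqref{eq:main} with the extra term $8\Delta/n$.
\end{remark}

\section{Locally adaptive estimation}\label{sec:adaptive}

We now specialize the regions to cubes. Let $Q(x,r)=\{y\in[0,1]^d:\|y-x\|_\infty\le r\}$, and let $\mathcal R_n$ be the set of powers of two in $[1/n,1]$. In this section constants may also depend on $d$.

\subsection{From regions to points}

A cube can be described by a small network whose boundary layer is negligible, whatever the design.

\begin{lemma}[Describing a cube]\label{lem:gate}
For $x\in[0,1]^d$ and $r\in\mathcal R_n$ there is a scalar network $w$ with $|w|\le C\log n$,
\[
Q(x,r/4)\subset A^\circ\subset A\subset Q(x,r)\qquad\text{and}\qquad\mu(A\setminus A^\circ)\le1/n .
\]
\end{lemma}

Define the cost of the best network for the cube $Q(x,r)$ by
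\[
B_n(x,r)=\inf_g\Big\{\int_{Q(x,r)}(g-f_0)^2\,d\mu+\frac{(|g|+\log n)\log N}{n}\Big\},
\]
the infimum being over all scalar networks. Theorem~\ref{thm:main} and Lemma~\ref{lem:gate} immediately give a bound around every point.

\begin{corollary}[Every point, every scale]\label{cor:cube}
Under the conditions of Theorem~\ref{thm:main},
\[
\int_{Q(x,r/4)}R\,d\mu\le CB_n(x,r)\qquad\text{for all }x\in[0,1]^d,\ r\in\mathcal R_n .
\]
\end{corollary}

The benchmark for local training at $x$ is
\[
\rho_n(x)=\min_{r\in\mathcal R_n}\frac{B_n(x,r)}{\mu(Q(x,r))}.
\]
It is a squared bias plus a network size divided by a local sample size. Both the neighbourhood and the network are chosen for $x$ with knowledge of $f_0$.

\begin{theorem}[Pointwise oracle inequality]\label{thm:point}
Under the conditions of Theorem~\ref{thm:main},
\[
\int\frac{R(x)}{\rho_n(x)}\,\mu(dx)\le C(\log n)^2 .
\]
In particular, for every $\delta>0$ we have $R(x)\le C\delta^{-1}(\log n)^2\rho_n(x)$ outside a set of $\mu$-measure at most $\delta$.
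\end{theorem}

\subsection{Adaptation to local smoothness, dimension and composition}\label{sec:rates}

The benchmark includes the sparse networks of \citet{sh} and \citet{bs}, because these can be rounded.

\begin{lemma}[Rounding]\label{lem:round}
Let $f$ be a layered ReLU network with $L\ge1$ hidden layers and at most $P\ge2$ non-zero parameters, all in $[-1,1]$. There is a scalar network of size at most $CP(L\log P+\log n)$ that is within $1/n$ of the truncation of $f$ to $[-1,1]$, uniformly on $[0,1]^d$.
\end{lemma}

\begin{definition}[Local regularity]\label{def:reg}
\begin{itemize}
\item[(a)] A point $x$ is \emph{$(\alpha,d^*)$-regular}, with $\alpha>0$ and $d^*\ge1$, if two conditions hold. First, there are a polynomial $P_x$ and a constant $L_x$ with $|f_0(y)-P_x(y)|\le L_x\|y-x\|_\infty^\alpha$ for all $y$ in the support of $\mu$ near $x$. Second, $\liminf_{r\to0}r^{-d^*}\mu(Q(x,r))>0$.
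\item[(b)] A point $x$ is \emph{$(\beta,t)$-compositional}, with $\beta\ge1$, if $f_0$ agrees near $x$ with a map $g_q\circ\cdots\circ g_0$ on $[0,1]^d$. Here $g_0,\ldots,g_{q-1}$ map unit cubes into unit cubes, $g_q$ maps a unit cube into $[-1,1]$, and each coordinate of each $g_j$ is a $\beta$-H\"older function of at most $t$ of its arguments.
\end{itemize}
\end{definition}

Now suppose that we have exactly $n\ge4$ independent observations, with covariates drawn from $\mu$. Let $m$ be the largest power of two with $2m\le n$, and draw an independent $T\sim\mathrm{Poisson}(m)$. If $T\le n$, let $\tilde f_n$ be the estimator of Section~\ref{sec:estimator} computed from the first $T$ observations, with $m$ in place of both $n$ and $N$. Otherwise let $\tilde f_n=0$.

\begin{theorem}[Adaptive pointwise rates]\label{thm:rates}
Fix $f_0$ and $\mu$, and suppose that $\mu_0$ and $\Lambda$ are available as in Assumption~\ref{ass:design}(R). For $\mu$-almost every $x$, as $n\to\infty$,
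\[
\E\{\tilde f_n(x)-f_0(x)\}^2=
\begin{cases}
O\big(n^{-2\alpha/(2\alpha+d^*)}(\log n)^8\big)&\text{if $x$ is $(\alpha,d^*)$-regular},\\[2pt]
O\big(n^{-2\beta/(2\beta+t)}(\log n)^8\big)&\text{if $x$ is $(\beta,t)$-compositional}.
\end{cases}
\]
The implied constants may depend on $x$, $f_0$ and $\mu$.
\end{theorem}

These are the usual minimax exponents for the two kinds of structure. The parameters may change from point to point and are not used by the estimator. Away from $x$, the function $f_0$ need only be bounded and measurable. We have not tried to reduce the power of the logarithm.

\subsection{The example revisited}

Return to Section~\ref{sec:example}, and take $N=n$ and $\bar\sigma=1$. For $D_0$ use $w(x)=1-x_d$ and $g(x)=x_1+\cdots+x_m$, which has size $m$. For $D_1$ use $w(x)=x_d$ and $g=0$. Neither boundary layer contains a design point, and the constant in \eqref{eq:main} does not depend on $d$. Hence
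\[
\E\sum_{X_i\in D_0}(\hat f-f_0)^2(X_i)=O(k^2\log k),\qquad
\E\sum_{X_i\in D_1}(\hat f-f_0)^2(X_i)=O(\log k).
\]
By Proposition~\ref{prop:fail}, any rule for selecting an efficient network exceeds one of these bounds by a factor of order at least $k/\log k$.

\subsection{Limitations}

The results concern minimizers of \eqref{eq:est}. We do not show that gradient methods find one, and we report no experiments. The proof needs finite precision, because patching increases depth while Lemma~\ref{lem:count} must hold at every depth. Out-of-sample bounds need the reference measure $\mu_0$. Finally, the dimension in Proposition~\ref{prop:fail} grows with $n$. We do not know whether size-penalized least squares without decoys satisfies \eqref{eq:main} in fixed dimension.

\appendix

\section{Proofs for Section~\ref{sec:oracle}}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Put $s=3N$. A hidden node without incoming edges returns zero and can be deleted. We may thus assume that there are at most $s$ hidden nodes, labelled from $\{1,\ldots,s\}$. A network is then determined by a list of edges. An edge has at most $q=(d+1+s)(s+N+2)$ possible pairs of endpoints, and at most $2\cdot4^b$ weights have length $b$. Summing over all possible weighted edges,
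\[
\sum_{\text{edges}}(16q)^{-\text{length}}\le q\sum_{b\ge1}2\cdot4^b(16q)^{-b}\le\frac23 .
\]
The sum of $(16q)^{-\text{total length}}$ over all finite lists is therefore at most $\sum_{j\ge0}(2/3)^j=3$. Hence at most $3(16q)^s$ lists have total length at most $s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:patch}]
An output can be made available to later nodes without copying its incoming edges. Indeed, let $z$ be its weighted sum. Turn the output node into the hidden node $p=\varrho(z+1)$ and add the node $p'=\varrho(p-2)$. The truncation of $z$ equals $p-p'-1$, and only three edges have been added.

Place $F$, $g$ and $w$ side by side, and do this for $F_0$, $g$ and $w$. With $h=(F_0-g)/2\in[-1,1]$, two more hidden nodes give
\[
\psi=\varrho(h+w-1)-\varrho(-h+w-1).
\]
We have $\psi=h$ where $w=1$ and $\psi=0$ where $w\le0$, and $\psi$ always lies between $0$ and $h$. Set $F_0^\sharp=F_0-2\psi$ and $F_{N+1}^\sharp=\theta\psi$. The first lies between $F_0$ and $g$, so truncation affects neither. The number of new edges is bounded, and their lengths depend only on $\theta$.
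\end{proof}

For Lemma~\ref{lem:compare} we first treat a single design point. Fix finitely many pairs of numbers $(a_F,h_F)$ with $|h_F|\le1$. For a possibly random function $\xi$, write
\[
[\xi(h)]=\E\max_F\{a_F+\xi(h_F)\}.
\]
Let $\varepsilon\sim N(0,\sigma^2)$, $W\sim N(0,1)$ and $M_1=4(\bar\sigma+1)$.

\begin{lemma}[One design point]\label{lem:one}
For $\theta^2\le p\le1$,
\begin{align}
[4\varepsilon h-h^2]&\le[2MWh-h^2],\label{eq:one1}\\
[4\varepsilon h-2h^2]+[h^2]&\le[2M_1Wh-h^2]+[0],\label{eq:one2}\\
p\,[2M_1Wh-h^2]+(1-p)[0]&\le[2MW\theta h-\theta^2h^2].\label{eq:one3}
\end{align}
\end{lemma}

\begin{proof}
Since $2M\ge4\sigma$, we can write $2MW$ as $4\varepsilon$ plus an independent centred variable. Jensen's inequality gives \eqref{eq:one1}.

For the other two inequalities we use a spare Gaussian to choose between two candidates. Let $F_1,F_2$ be indices independent of $Z\sim N(0,1)$, with values $(a_1,h_1)$ and $(a_2,h_2)$. Let $\P(Z>z_p)=p$ and put $\operatorname{sgn}0=1$. Choose $F_+=F_1$ if $Z\operatorname{sgn}(h_1-h_2)>z_p$, and $F_+=F_2$ otherwise. Call the other candidate $F_-$. Conditionally on any variables that determine $F_1,F_2$ and are independent of $Z$, the first candidate is chosen with probability $p$, and
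\begin{equation}\label{eq:choose}
\E[Zh_+]=\varphi(z_p)|h_1-h_2|\ge\tfrac34\min\{p,1-p\}\,|h_1-h_2| .
\end{equation}
Here $\varphi$ is the standard normal density. The inequality holds because $p\mapsto\varphi(z_p)$ is concave, vanishes at $0$ and $1$, and exceeds $3/8$ at $1/2$. We also use $|h_1^2-h_2^2|\le2|h_1-h_2|$.

\emph{Proof of \eqref{eq:one2}.} Write $2M_1W=8\varepsilon+\tau Z$ with $Z$ independent of $\varepsilon$. Then $\tau^2=4M_1^2-64\sigma^2\ge64$. Let $F_1=F_1(\varepsilon)$ and the non-random $F_2$ attain the two maxima on the left, and choose between them with probability $1/2$. Use $F_+$ in the first term on the right and $F_-$ in the second. By \eqref{eq:choose} and $\E[\varepsilon h_2]=0$, the right side is at least
\[
\E\big[a_1+a_2+4\varepsilon h_1+3|h_1-h_2|-\tfrac12(h_1^2+h_2^2)\big].
\]
The left side equals $\E[a_1+a_2+4\varepsilon h_1-2h_1^2+h_2^2]$. The difference is at least
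\[
\E\big[3|h_1-h_2|+\tfrac32(h_1^2-h_2^2)\big]\ge0 .
\]

\emph{Proof of \eqref{eq:one3}.} We have $\theta M\ge5(\bar\sigma+1)$. So we can write $2\theta MW=2M_1W_1+\tau Z$ with independent standard normal $W_1,Z$ and $\tau\ge6$. Let $F_1=F_1(W_1)$ and the non-random $F_2$ attain the two maxima on the left, and use $F_+$ on the right. Since $\E[W_1h_2]=0$, the right side minus the left is at least
\[
\E\big[p(1-\theta^2)h_1^2-(1-p)\theta^2h_2^2+\tfrac92\min\{p,1-p\}|h_1-h_2|\big].
\]
As $p\ge\theta^2$, we have $p(1-\theta^2)\ge(1-p)\theta^2$. The first two terms therefore sum to at least
\[
(1-p)\theta^2(h_1^2-h_2^2)\ge-2p(1-p)|h_1-h_2| ,
\]
which the third term covers.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Under (F) we have $\theta=1$ and $\|h\|^2=\sum_{X_i\in A^\circ}h^2(X_i)$. Apply \eqref{eq:one1} to one design point at a time. At each step, condition on the variables at the other points and absorb their contributions into $a_F$.

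Under (R), let $p=d\nu/d\nu_0$, which takes values in $[\Lambda^{-2},1]\subset[\theta^2,1]$. Take a Poisson process on $A^\circ$ with intensity $2\nu_0$. Independently mark each of its points $z$ as \emph{real}, \emph{ghost} or \emph{void}, with probabilities $p(z)/2$, $p(z)/2$ and $1-p(z)$. The real and the ghost points are independent Poisson processes on $A^\circ$ with intensity $\nu$. In particular $\|h\|^2=\E\sum_{\text{ghost}}h^2(z)$. By Jensen's inequality, the left side of the lemma is at most
\[
\E\max_F\Big\{a_F+\sum_{\text{real}}\big(4\varepsilon_zh_F(z)-2h_F^2(z)\big)+\sum_{\text{ghost}}h_F^2(z)\Big\}.
\]
Condition on the locations of all the points. By \eqref{eq:one2} and then \eqref{eq:one3},
\[
\frac p2[4\varepsilon h-2h^2]+\frac p2[h^2]+(1-p)[0]
\le\frac p2[2M_1Wh-h^2]+\Big(1-\frac p2\Big)[0]
\le\frac12[2MW\theta h-\theta^2h^2]+\frac12[0].
\]
So, one point at a time, we may replace the marking without decreasing the expected maximum. Under the new marking a point contributes $2MW_z\theta h_F(z)-\theta^2h_F^2(z)$ with probability $1/2$, and nothing otherwise. When all points have been treated, the contributing ones form a Poisson process on $A^\circ$ with intensity $\nu_0$. Their sum has the law of $\Gamma^\circ(\theta h_F)$, jointly in $F$.
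\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
Put $b=g-f_0$, $D=A\setminus A^\circ$ and
\[
V=\max_{F\in\cN(s,N)}\{H(F)+G_A(F_0)\}.
\]
Under both (F) and (R), the parts of a sample that fall in disjoint sets are independent. In particular, $H$ is independent of the real observations in $A$.

\emph{Step 1: a lower bound for $V$.} Let $\bar F$ maximize $H$ over $\cN(s-c,N)$, with ties broken in a fixed order. Patch it and delete the last output. The resulting network lies in $\cN(s,N)$ and has the same value of $H$. Its real output $\bar F_0^\sharp$ is independent of the observations in $A$ and equals $g$ on $A^\circ$. Therefore
\[
\E G_A(\bar F_0^\sharp)=-\E\int_A(\bar F_0^\sharp-f_0)^2\,d\nu\ge-\|b\|^2-4\nu(D),
\]
and
\begin{equation}\label{eq:low}
\E V\ge u(s-c)-\|b\|^2-4\nu(D).
\end{equation}

\emph{Step 2: adding the error to the criterion.} For $F\in\cN(s,N)$ put $h_F=(F_0-g)/2$, so that $F_0-f_0=2h_F+b$. We have $2h_F^2-b^2\le(2h_F+b)^2\le8h_F^2+2b^2$ and $G_D(F_0)\le\sum_{X_i\in D}\varepsilon_i^2$. Since $\hat F^{(s)}$ attains $V$,
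\begin{align*}
V+\tfrac18\|\hat f_s-f_0\|^2
&\le\max_{F\in\cN(s,N)}\Big\{H(F)+\sum_{X_i\in A^\circ}\big(4\varepsilon_ih_F(X_i)-2h_F^2(X_i)\big)+\|h_F\|^2\Big\}\\
&\quad+\sum_{X_i\in A^\circ}\big(2\varepsilon_ib(X_i)+b^2(X_i)\big)+\tfrac14\|b\|^2+\sum_{X_i\in D}\varepsilon_i^2 .
\end{align*}
Take expectations, and apply Lemma~\ref{lem:compare} conditionally on $H$. This gives
\begin{equation}\label{eq:up}
\E V+\tfrac18\E\|\hat f_s-f_0\|^2\le\E\max_{F\in\cN(s,N)}\{H(F)+\Gamma^\circ(\theta h_F)\}+\tfrac54\|b\|^2+\sigma^2\nu(D).
\end{equation}

\emph{Step 3: passing the difference to the new decoy.} Now let $\bar F$ attain the maximum in \eqref{eq:up}, again with ties broken in a fixed order. Then $\bar F^\sharp\in\cN(s+c,N+1)$ and $H(\bar F^\sharp)=H(\bar F)$. Its last output equals $\theta h_{\bar F}$ on $A^\circ$ and vanishes outside $A$. This output is bounded by $\theta$ and is independent of the new decoy's points in $D$. Those points therefore contribute at least $-\theta^2\nu_0(D)\ge-\nu(D)$ to the expectation of $\Gamma_{N+1}(\bar F^\sharp_{N+1})$. Hence the expected maximum in \eqref{eq:up} is at most $u^+(s+c)+\nu(D)$.

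Subtracting \eqref{eq:low} from \eqref{eq:up}, we obtain
\[
\tfrac18\E\|\hat f_s-f_0\|^2\le u^+(s+c)-u(s-c)+\tfrac94\|b\|^2+(5+\sigma^2)\nu(D).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:marginal}]
Put $\lambda=1/(2M^2)$. For a real number $y$ and a centred Gaussian $\xi$ with variance at most $M^2$, we have $\E\exp\{\lambda(2\xi y-y^2)\}\le1$. Condition on all covariates. For fixed $F$, both $H(F)$ and $\sum_{k\le N+1}\Gamma_k(F_k)$ are sums of independent terms of this form. Jensen's inequality and Lemma~\ref{lem:count} now give
\begin{equation}\label{eq:total}
u(3N)\le CN\log(Nd),\qquad
\E\max_{F\in\cN(3N,N+1)}\sum_{k=1}^{N+1}\Gamma_k(F_k)\le CN\log(Nd).
\end{equation}

Let $U^+$ be the maximum in the definition of $u^+(s)$, attained at $F^*$. For $1\le k\le N+1$, let $U_k$ be the same maximum with the $k$th decoy left out. The decoy samples are independent and identically distributed, so $\E U_k=u(s)$. Deleting the $k$th output of $F^*$ does not increase its size, so $U_k\ge U^+-\Gamma_k(F^*_k)$. Summing over $k$ and using \eqref{eq:total},
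\[
(N+1)\{u^+(s)-u(s)\}\le\E\sum_{k=1}^{N+1}\Gamma_k(F_k^*)\le CN\log(Nd).
\]
This proves the first claim.

For the second, note that $u$ is non-decreasing. Each increment $u(j+1)-u(j)$ with $0\le j<3N$ occurs in at most $2c$ of the differences $u(s+c)-u(s-c)$, and no other increments occur. The sum is therefore at most $2c\{u(3N)-u(0)\}$. Finally, $u(0)=-\int_{A^c}f_0^2\,d\nu\ge-n\ge-N$, and \eqref{eq:total} bounds $u(3N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $c>N$, the left side of \eqref{eq:main} is at most $4\le4c/n$ and the claim is immediate. Otherwise write
\[
u^+(s+c)-u(s-c)=\{u^+(s+c)-u(s+c)\}+\{u(s+c)-u(s-c)\}.
\]
Average Proposition~\ref{prop:basic} over $s=N+1,\ldots,2N$, apply Lemma~\ref{lem:marginal}, and divide by $n$. For Remark~\ref{rem:approx}, replace $V$ by $V-\Delta$ on the left in Step~2 of the proof of Proposition~\ref{prop:basic}.
\end{proof}

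\section{Proofs for Section~\ref{sec:adaptive}}

\begin{proof}[Proof of Lemma~\ref{lem:gate}]
Let $\eta$ be the power of two in $(r/(8n),r/(4n)]$. Let $K_0$ be the smallest closed box with corners in $\eta\mathbb Z^d$ that contains $Q(x,r/4)$. Let $K_i$ be obtained by moving each face of $K_0$ outwards by $i\eta$. Since $r/4+(n+1)\eta\le r$, we have $K_n\cap[0,1]^d\subset Q(x,r)$. The $n$ shells $K_{i+1}\setminus K_i$, $0\le i<n$, are disjoint, so one of them has $\mu$-measure at most $1/n$. For that $i$ write $K_i=\prod_l[a_l,b_l]$, and let $w$ be the truncation of
\[
y\mapsto1-\sum_{l=1}^d\Big\{\varrho\Big(\frac{y_l-b_l}{\eta}\Big)+\varrho\Big(\frac{a_l-y_l}{\eta}\Big)\Big\}.
\]
Then $w=1$ exactly on $K_i$, and $w\le0$ outside $K_{i+1}$. There are $O(d)$ weights, all of them integers of magnitude at most $16n^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
For $r\in\mathcal R_n$ and $\lambda>0$, let
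\[
E_{r,\lambda}=\{x:B_n(x,r)<\lambda\,\mu(Q(x,r))\}.
\]
Choose a maximal subset $\{x_j\}$ of $E_{r,\lambda}$ whose points are more than $r/4$ apart in the sup-norm. The cubes $Q(x_j,r/4)$ cover $E_{r,\lambda}$. A cube of side $2r$ is a union of $8^d$ cubes of side $r/4$, each containing at most one $x_j$. So no point lies in more than $8^d$ of the cubes $Q(x_j,r)$. By Corollary~\ref{cor:cube},
\[
\int_{E_{r,\lambda}}R\,d\mu\le C\sum_jB_n(x_j,r)\le C\lambda\sum_j\mu(Q(x_j,r))\le C8^d\lambda .
\]
We always have $\rho_n\ge1/(4n)$. Where $\rho_n\ge1$, the ratio $R/\rho_n$ is at most $4$. At any other $x$, we have $\lambda/2\le\rho_n(x)<\lambda$ for one of the $O(\log n)$ powers of two $\lambda\in[1/(4n),1]$, and then $x\in E_{r,\lambda}$ for some $r\in\mathcal R_n$. Hence
\[
\int\frac R{\rho_n}\,d\mu\le4+\sum_{r,\lambda}\frac2\lambda\int_{E_{r,\lambda}}R\,d\mu\le C(\log n)^2 .
\]
The second assertion is Markov's inequality.
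\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Round every parameter towards zero to a multiple of $2^{-b}$. In both networks the values in layer $\ell$ are bounded by $P^\ell$. If $\delta_\ell$ is the largest discrepancy in layer $\ell$, then $\delta_0=0$ and $\delta_\ell\le P\delta_{\ell-1}+2^{-b}P^\ell$. So $\delta_\ell\le\ell P^\ell2^{-b}$. Take $b=\lceil\log_2\{n(L+1)P^{L+1}\}\rceil$. The rounded network has size at most $Pb$, and truncation does not increase the discrepancy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
We use two results of \citet{sh}, which build on \citet{yarotsky}. Both give layered ReLU networks with parameters in $[-1,1]$, for every integer $\ell\ge1$.
\begin{itemize}
\item[(A1)] (Lemma A.2 there.) A network of width $6$ and depth $O(\ell)$ takes values in $[0,1]$ and approximates $(y,z)\mapsto yz$ on $[0,1]^2$ to within $2^{-\ell}$.
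\item[(A2)] (Theorem 5 there.) Let $h$ be $\beta$-H\"older on $[0,1]^t$. For all sufficiently large $J$, a network of depth $O(\ell)$ with $O(J\ell)$ non-zero parameters approximates $h$ uniformly to within $O(J2^{-\ell}+J^{-\beta/t})$. The constants and the threshold for $J$ depend only on $\beta$, $t$ and the H\"older norm.
\end{itemize}
Scalar networks with values clipped to $[0,1]$ can be composed at a bounded extra cost each, by the device in the proof of Lemma~\ref{lem:patch}.

\emph{Step 1: reduction to the benchmark.} For a power of two $m\ge2$, let $R_m$ and $\rho_m$ be the risk and the benchmark under (R) with $n=N=m$. By Theorem~\ref{thm:point},
\[
\mu\{x:R_m(x)>(\log m)^4\rho_m(x)\}\le C(\log m)^{-2}.
\]
This is summable over powers of two. By the Borel--Cantelli lemma, for $\mu$-almost every $x$ we have $R_m(x)\le(\log m)^4\rho_m(x)$ for all large such $m$. We may also assume that $x$ is in the support of $\mu$.

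The first $T$ terms of an infinite independent sample form a Poisson process with intensity $m\mu$. The estimator $\tilde f_n$ differs from the one based on this process only when $T>n\ge2m$, an event of probability at most $(e/4)^m$. Thus
\[
\E\{\tilde f_n(x)-f_0(x)\}^2\le R_m(x)+4(e/4)^m .
\]
Since $m>n/4$, it remains to bound $\rho_m(x)$ by the stated rates, with $m$ in place of $n$ and the fourth power of the logarithm.

\emph{Step 2: regular points.} Take $\ell=\lceil2\log_2m\rceil$. By (A1) and Lemma~\ref{lem:round}, each monomial of $P_x$ is approximated to within $O(1/m)$ by a scalar network of size $O((\log m)^3)$. Round the coefficients of $P_x$ to $O(\log m)$ binary digits and sum. Since $|f_0|\le1$, truncation only reduces the error. We obtain $g$ with $|g|=O((\log m)^3)$ and $|g-f_0|=O(r^\alpha+1/m)$ on the part of $Q(x,r)$ in the support of $\mu$, for all small $r$. Therefore
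\[
\rho_m(x)=O\Big(r^{2\alpha}+m^{-2}+\frac{(\log m)^4}{mr^{d^*}}\Big)
\]
for small $r\in\mathcal R_m$. Take the power of two $r$ with $1\le rm^{1/(2\alpha+d^*)}<2$. It belongs to $\mathcal R_m$ for large $m$, because $d^*\ge1$.

\emph{Step 3: compositional points.} Fix a power of two $r$ such that the representation holds on $Q(x,r)$. This cube has positive mass. Take $J=\lceil m^{t/(2\beta+t)}\rceil$ and the same $\ell$. By (A2) and Lemma~\ref{lem:round}, each coordinate of each $g_j$ is approximated to within $O(J^{-\beta/t})$ by a scalar network of size $O(J(\log m)^3)$. Clip the inner approximations to $[0,1]$ and compose. The maps $g_j$ are Lipschitz because $\beta\ge1$, so the total error is still $O(J^{-\beta/t})$. Hence
\[
\rho_m(x)=O\Big(J^{-2\beta/t}+\frac{J(\log m)^4}{m}\Big)=O\big(m^{-2\beta/(2\beta+t)}(\log m)^4\big).\qedhere
\]
\end{proof}

\section{Proof for Section~\ref{sec:example}}

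\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Write the mean response at $e_j$ as $1+\zeta_j/\sqrt k$, and the response at $e_j+e_d$ as $\xi_j$. The $\zeta_j$ and $\xi_j$ are independent standard normal variables. With probability tending to one, all mean responses in $D_0$ are bounded by $2$ in absolute value, and
\[
\sum_{j\le m}(\zeta_j)_-^2=\big(\tfrac12+o(1)\big)m,\qquad
\sum_{j\le m}|\xi_j|=\big(\sqrt{2/\pi}+o(1)\big)m,\qquad
\sum_{j\le m}\xi_j^2=(1+o(1))m .
\]
We work on this event. Let $f$ be efficient, let $v=f(0)$, and let $I$ be the set of $j\le m$ for which the input $x_j$ has an outgoing edge. Then $|f|\ge|I|$, and $f(e_j)=v$ for $j\notin I$.

If $|I|<(1-10^{-3})m$, the error on $D_0$ is at least
\[
10^{-3}mk\{v^2+(1-v)^2\}\ge5\cdot10^{-4}k^3 .
\]

Suppose instead that $|I|\ge(1-10^{-3})m$. Let $v'\in[-1,1]$ be a dyadic rational with $O(\log n)$ binary digits and $|v-v'|\le1/n$. For $I'\subset I$, let $u_+$ and $u_-$ be hidden nodes that sum the inputs $x_j$, $j\in I'$, with $\xi_j>0$ and with $\xi_j\le0$, respectively. Define
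\[
f'=v'(1-x_d)+(1-v')\varrho(u_++u_--x_d)+\varrho(u_++x_d-1)-\varrho(u_-+x_d-1).
\]
Its size is $|I'|+O(\log n)$. We can therefore choose $I'$ with $|I\setminus I'|=O(\log n)$ and $|f'|\le|f|$. For $j\in I'$, this network equals $1$ at $e_j$ and the sign of $\xi_j$ at $e_j+e_d$. It equals $v'$ on the rest of $D_0$ and $0$ on the rest of $D_1$.

We compare the residual sums of squares on $D_0$. At $e_j$ with $j\in I'$, that of $f'$ exceeds that of $f$ by at most $(\zeta_j)_-^2$, because $f\le1$. At $e_j$ with $j\in I\setminus I'$, the excess is at most $9k$. At the remaining points of $D_0$ the total excess is at most $6$, because $|v-v'|\le1/n$. Since $k\log n=o(m)$, the excess on $D_0$ is at most $(\frac12+o(1))m$.

On $D_1$, the network $f'$ improves on the zero function by
\[
\sum_{j\in I'}(2|\xi_j|-1)\ge\sum_{j\le m}(2|\xi_j|-1)-2\sum_{j\notin I'}|\xi_j|
\ge\big(2\sqrt{2/\pi}-1-2\sqrt{10^{-3}}-o(1)\big)m\ge0.532\,m
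\]
for large $k$, by the Cauchy--Schwarz inequality. As $f$ is efficient, it must improve on the zero function on $D_1$ by at least $0.03\,m$. With $y_j=f(e_j+e_d)$, this gives
\[
0.03\,m\le\sum_{j\le m}(2\xi_jy_j-y_j^2)\le2\Big(\sum_j\xi_j^2\Big)^{1/2}\Big(\sum_jy_j^2\Big)^{1/2}.
\]
Hence $\sum_jy_j^2\ge10^{-4}m=10^{-4}k^2$ for large $k$.
\end{proof}

\end{document}
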